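# The Sharp Bandwidth Threshold for Lipschitz Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz learning propagates labels by solving the infinity Laplace equation on a weighted graph. Its known continuum limits for $n$ random points in $\mathbb R^d$ require a bandwidth of at least the connectivity scale $(\log n/n)^{1/d}$. We determine how small the bandwidth can be for Gaussian weights and finitely many labels. In every dimension $d\ge2$ the threshold is $n^{-1/d}(\log n)^{-1/2}$, which is smaller than the typical distance between nearest neighbors. Above it, the solution is uniformly close, at an algebraic rate, to a deterministic absolutely minimizing Lipschitz extension. At and below it, no deterministic approximation exists. For uniform data at the threshold we identify the random limit: each label is kept or lost independently, with a probability given by continuum percolation. The proofs combine first-passage percolation under strong disorder with a method for passing from graph distances to infinity harmonic functions when the distances do not converge uniformly.

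## 1 Introduction

In graph-based semi-supervised learning, labels $g$ are given on a small subset $\mathcal O$ of a point cloud $\Omega_n$ and have to be extended to all of it. Lipschitz learning [15] does so by solving

$$
\max_{y}w_n(x,y)\big(u_n(y)-u_n(x)\big)+\min_{y}w_n(x,y)\big(u_n(y)-u_n(x)\big)=0\ \text{ in }\Omega_n\setminus\mathcal O,\qquad u_n=g\ \text{ on }\mathcal O, \tag{1.1}
$$

with weights $w_n(x,y)=\eta(|x-y|/h_n)$. The method is known for two properties. It does not degenerate when there are only finitely many labels, and its continuum limit, an absolutely minimizing Lipschitz extension (AMLE), ignores the density of the data.

Much of the theory concerns how small the bandwidth $h_n$ may be. Let $\delta_n$ be the covering radius of the point cloud, which has order $(\log n/n)^{1/d}$ for random samples. Calder [6] proved convergence for $h_n\gg\delta_n^{2/3}$. Roith and Bungert [20] proved Gamma-convergence for $h_n\gg\delta_n$. Bungert, Calder and Roith [4] obtained uniform rates under the same condition by deducing convergence of solutions from convergence of graph distances. In [5] they reached $h_n\ge C\delta_n$ for the kernel $1/t$, uniform data, and labels along the whole boundary.

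In the experiments of [4] with point labels, the smallest bandwidth performed best. Moreover, for the Gaussian kernel, which is the standard one in practice, a small bandwidth does not disconnect the graph. This raises two questions:

- What is the smallest bandwidth for which Lipschitz learning has a continuum limit?
- What fails beyond it?

We answer both for the kernels $\eta(t)=\exp(-t^q)$, $q\ge1$. The threshold is

$$
h_n^*:=n^{-1/d}(\log n)^{-1/q},
$$

and the behavior of $u_n$ is as follows.

| Bandwidth | Uniform density | General density |
|---|---|---|
| $h_n\gg n^{-1/d}$ | AMLE | AMLE |
| $h_n\asymp n^{-1/d}$ | AMLE | density-weighted AMLE |
| $h_n^*\ll h_n\ll n^{-1/d}$ | AMLE | constant on the gradient-ascent basins of labeled clusters |
| $h_n\asymp h_n^*$ | AMLE of a random subset of the labels | no deterministic limit |
| $h_n\ll h_n^*$ | no deterministic limit | no deterministic limit |

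In particular, convergence persists when a typical point has no neighbor within any fixed multiple of $h_n$.

The threshold has a simple explanation. Rescale by $N=n^{1/d}$, so that an edge of length $r$ costs $1/w_n=e^{\beta r^q}$ with $\beta=(Nh_n)^{-q}$. For uniform data, crossing the domain costs about $Ne^{\beta r_c^q}$, where $r_c$ is the critical radius of continuum percolation. Leaving a label costs about $e^{\beta R^q}$, where $R\ge r_c$ is the random radius at which the label joins the infinite cluster. The label is lost when the second cost exceeds the first, and this starts to happen at $\beta\asymp\log N$.

The main difficulty is that the hypothesis behind [4] fails in this regime. Poorly connected vertices are much farther from their neighbors, in the graph metric, than the labels are from each other. Graph distances therefore do not converge uniformly, and the Lipschitz bound says nothing at such vertices. We measure the defect by the *depth* of a vertex, which is the cost of leaving a small ball around it. We show that graph distances homogenize up to the depths of the two endpoints. We then show that a path of steep ascent leads from any deep vertex to a nearby vertex of at most half the depth. This gives uniform convergence at all vertices.

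Section 2 states the results. Sections 3 and 4 treat the discrete and the continuum problem, and Section 5 connects them.

## 2 Setting, Assumptions, and Main Results

### 2.1 The Discrete Problem

**Assumption 1.** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is open, bounded and convex. The points $X_1,X_2,\dots$ are i.i.d. with a density $\rho$ that is Lipschitz and positive on $\overline\Omega$. The set $\mathcal O=\{z_1,\dots,z_m\}\subset\Omega$ is fixed, and $g:\mathcal O\to[0,1]$ is not constant.

Let $\Omega_n=\{X_1,\dots,X_n\}\cup\mathcal O$ and $\delta_n=\sup_{x\in\Omega}\operatorname{dist}(x,\Omega_n)$.

**Assumption 2.** For a fixed $q\ge1$ and $0<h_n\le n^{-1/d}\log n$, the weights are

$$
w_n(x,y)=\exp\big(-|x-y|^q/h_n^q\big).
$$

Any set of edges longer than $4(h_n+\delta_n)$ may be deleted.

We write $u_n$ for the unique solution of (1.1); see [6]. Assumption 2 covers the complete graph and, for $h_n\le\delta_n$, graphs with $O(n\log n)$ edges. Larger bandwidths, with the kernel cut off at $8h_n$, are covered by [4].

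### 2.2 The Continuum Problem

For a continuous $a>0$ on $\overline\Omega$, let $d_a(x,y)$ be the infimum of $\int a\,ds$ over curves in $\overline\Omega$ from $x$ to $y$. We write $u^a$ for the AMLE of $g$ in the length space $(\overline\Omega,d_a)$; see Section 4. It is unchanged when $a$ is multiplied by a constant, and $u^1$ is the Euclidean AMLE.

Consider a Poisson process of unit intensity in $\mathbb R^d$, and give the edge $\{x,y\}$ the cost $e^{\beta|x-y|^q}$. For $|x-y|=s$, let $\mathcal T(x,y)$ be the least cost of a path from a point of the process in $B(x,\sqrt s)$ to one in $B(y,\sqrt s)$. Proposition 5.3 shows that

$$
\mu(\beta):=\lim_{s\to\infty}\mathcal T(0,se_1)/s\in(0,\infty)
$$

exists in probability and is deterministic. By scaling, the limit at intensity $\lambda$ is $\lambda^{1/d}\mu(\beta\lambda^{-q/d})$. We therefore put

$$
N=n^{1/d},\qquad \beta=\beta_n=(Nh_n)^{-q},\qquad a_n=\rho^{1/d}\mu\big(\beta_n\rho^{-q/d}\big).
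$$

An *$r$-component* of a point set is a component of the graph that joins points at distance at most $r$. Let $\vartheta(r)$ be the probability that the origin, added to the unit Poisson process, has an infinite $r$-component. Let $r_c=\inf\{r:\vartheta(r)>0\}\in(0,\infty)$.

### 2.3 Main Results

Assumptions 1 and 2 are in force throughout.

**Theorem 2.1 (Convergence above the threshold).** *If $h_n/h_n^*\to\infty$, then with probability tending to one*

$$
\max_{\Omega_n}|u_n-u^{a_n}|\le n^{-1/(18d)}.
$$

*If $\rho$ is constant, then $u^{a_n}$ is the Euclidean AMLE.*

**Theorem 2.2 (Sharpness).** *Let $h_n/h_n^*$ be bounded. For every $z\in\mathcal O$ and $\epsilon\in(0,1)$,*

$$
\liminf_{n\to\infty}\ \mathbb P\Big(|u_n(X_i)-g(z)|\le 2n^{-1/d}\text{ for at least }(1-\epsilon)n\text{ indices }i\le n\Big)>0 .
$$

*Consequently, there are no deterministic functions $v_n$ such that $\frac1n\sum_{i\le n}|u_n(X_i)-v_n(X_i)|\to0$ in probability.*

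Passing to subsequences, we see that $u_n$ has a deterministic approximation if and only if $h_n\gg h_n^*$.

For $\emptyset\ne\mathcal O'\subset\mathcal O$, let $u_{\mathcal O'}$ be the Euclidean AMLE of $g|_{\mathcal O'}$.

**Theorem 2.3 (The critical window).** *Let $\Omega=(0,1)^d$, $\rho=1$, and $h_n/h_n^*\to\gamma\in(0,\infty)$. There are random nonempty sets $\mathcal O_n'\subset\mathcal O$ such that, for every compact $F\subset\overline\Omega\setminus\mathcal O$,*

$$
\max_{\Omega_n\cap F}|u_n-u_{\mathcal O_n'}|\to0\quad\text{in probability.}
$$

*The law of $\mathcal O_n'$ converges to the following one. Keep each label independently with probability*

$$
\vartheta\big((r_c^q+\gamma^q/d)^{1/q}\big)\in(0,1),
$$

*and if none is kept, keep one chosen uniformly at random.*

To describe the limit of $u^{a_n}$, call a component $U$ of a superlevel set $\{x\in\overline\Omega:\rho(x)>t\}$ a *labeled cluster* if it contains a label and all its labels have the same value $g_U$. Its *basin* consists of $U$ and of all points whose trajectory under $\dot x=\nabla\rho(x)$ enters $U$ without first meeting $\partial\Omega\cup\mathcal O$.

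**Corollary 2.4 (The three limits).** *Let $h_n/h_n^*\to\infty$. The following limits hold in probability.*

1. *If $nh_n^d\to\infty$, then $u_n\to u^1$ uniformly.*
2. *If $nh_n^d\to\lambda\in(0,\infty)$, then $u_n\to u^a$ uniformly, where $a=\rho^{1/d}\mu\big((\lambda\rho)^{-q/d}\big)$.*
3. *If $nh_n^d\to0$ and $\rho\in C^2(\overline\Omega)$, then $u_n\to g_U$ uniformly on compact subsets of the basin of each labeled cluster $U$.*

**Remark 2.5 (Relation to previous results).** The closest result is [5]. Its rate at the connectivity scale has the better exponent $1/(9d)$, and it leaves other kernels and non-uniform densities open. Our concern is the range of bandwidths, and we have not optimized the exponent. For Dirichlet energies in the plane, convergence at the scale $n^{-1/2}$ is studied in [3]. The principle that exponentially varying weights are governed by the percolation threshold is the critical path analysis of [1], established for resistor networks in [10]. Density-dependent time constants appear in [12]. A different passage from graph methods to gradient-ascent clustering, through reweighting, is given in [7].

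### 2.4 Possible Extensions

We do not identify the random limit for non-uniform densities at $h_n\asymp h_n^*$, or for any density at $h_n\ll h_n^*$. The proof also shows that the obstruction at $h_n^*$ is located at the labels. For the dilated label sets considered in [4], the threshold may therefore be lower.

## 3 Discrete: Steep Paths

Let $u$ solve (1.1) on a finite connected graph with symmetric weights $w$ and labels in $[0,1]$. The *cost* of an edge is $c=1/w$, and $d_n$ is the resulting path distance. For $\sigma>0$, call a directed edge $(x,y)$ *$\sigma$-steep* if $u(y)-u(x)\ge\sigma c(x,y)$. Part (a) below is the graph form of the increasing slope estimate of [9].

**Lemma 3.1.**

*(a) Every $\sigma$-steep edge lies on a path of $\sigma$-steep edges from a label to a label. This path costs at most $1/\sigma$.*

*(b) We have $0\le u\le1$, and $u$ is Lipschitz for $d_n$ with constant $1/\min_{i\ne j}d_n(z_i,z_j)$. For $z\in\mathcal O$,*

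$$
|u(x)-g(z)|\le\frac{d_n(x,z)}{\min_{z'\in\mathcal O\setminus\{z\}}d_n(z,z')}. \tag{3.1}
$$

*Proof.* By (1.1), an unlabeled vertex has an incoming $\sigma$-steep edge if and only if it has an outgoing one. Since $u$ increases strictly along such edges, continuation in either direction ends at a label. This proves (a) and the Lipschitz bound. The other claims follow from comparison with the functions $\text{const}\pm\sigma d_n(\cdot,z)$, $\sigma\ge0$ [4, Theorem 3.2]. ∎

**Remark 3.2.** The deletions allowed in Assumption 2 do not change $d_n$. An edge of length $t>4(h_n+\delta_n)$ can be replaced by two edges of length at most $3t/4$, through a vertex near its midpoint, and this lowers the cost. Iteration gives a path of retained edges within distance $O(t)$ of the original edge. We therefore prove all distance estimates on the complete graph.

## 4 Continuum: Absolutely Minimizing Lipschitz Extensions

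Let $(Y,\mathsf d)$ be a compact geodesic space with a finite nonempty label set $\mathcal O$. The AMLE of $g$ is the unique continuous extension $u$ that satisfies comparison with distance functions in $Y\setminus\mathcal O$. It has the same bounds and Lipschitz constant as $g$; see [13, 14, 19].

Write $T^\varepsilon u$ and $T_\varepsilon u$ for the supremum and infimum of $u$ over closed balls of radius $\varepsilon$. Comparison with distance functions gives, as in [2] and [4, Section 4.3],

$$
2T^\varepsilon u\le u+T^{2\varepsilon}u,\qquad 2T_\varepsilon u\ge u+T_{2\varepsilon}u\qquad\text{where }\mathsf d(\cdot,\mathcal O)>2\varepsilon. \tag{4.1}
$$

For $z\in\mathcal O$ it also gives

$$
|u(x)-g(z)|\le \mathsf d(x,z)\big/\min\{\mathsf d(z,z'):z'\in\mathcal O,\ g(z')\ne g(z)\}. \tag{4.2}
$$

### 4.1 An Approximate Comparison Principle

The next lemma is a form of the perturbation argument of [21] and [4]. We include a proof because our metrics depend on $n$.

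**Lemma 4.1.** *Let $L\ge\max(1,\operatorname{diam}Y)$ and $0<\varepsilon\le1/(6L)$. Let $u,v:Y\to[0,1]$ be $L$-Lipschitz, with $u$ an AMLE and $v\le u$ on $\mathcal O$. If*

$$
2T^\varepsilon v\le v+T^{2\varepsilon}v+\varepsilon^5\quad\text{on }I:=\{\mathsf d(\cdot,\mathcal O)>3\varepsilon\},
$$

*then $v\le u+13L\varepsilon$ on $Y$.*

*Proof.* Put $V=T^\varepsilon v$ and $U=T_\varepsilon u$. We have $T^\varepsilon V=T^{2\varepsilon}v$ and $T_\varepsilon V\ge v$, and similarly for $U$. Hence, on $I$,

$$
T^\varepsilon V+T_\varepsilon V\ge2V-\varepsilon^5,\qquad T^\varepsilon U-U\le U-T_\varepsilon U .
$$

Let $A=(Y\setminus I)\cup\{U-T_\varepsilon U\ge\varepsilon^2\}$. A step of length at most $\varepsilon$ from a point outside $A$ changes $U$ by less than $\varepsilon^2$. Define $W(x)=\inf\{U(x_k)+k\varepsilon^2\}$, over chains $x=x_0,\dots,x_k$ with steps at most $\varepsilon$ that stop at their first point in $A$. Then $W=U$ on $A$, and $U\le W\le U+4L\varepsilon$.

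For $x\in I$ put $\Delta=\max(\varepsilon^2,U(x)-T_\varepsilon U(x))$. We claim that

$$
T^\varepsilon W(x)\le W(x)+\Delta,\qquad T_\varepsilon W(x)\le W(x)-\Delta .
$$

Let $\mathsf d(x,y)\le\varepsilon$. If $y\notin A$, then $W(y)\le W(x)+\varepsilon^2$. If $y\in A$, then $W(y)=U(y)\le U(x)+\Delta$. This proves the first inequality. For $x\notin A$, the second follows by taking the first step of an almost optimal chain. For $x\in A$, it holds because a minimizer of $U$ on the ball belongs to $A$.

The function $f(t)=t-\varepsilon t^2$ increases on $(-\infty,3]$. Hence

$$
T^\varepsilon f(W)+T_\varepsilon f(W)\le f(W+\Delta)+f(W-\Delta)\le2f(W)-2\varepsilon^5\quad\text{on }I.
$$

So $F=V-f(W)$ satisfies $2F\le2\sup F-\varepsilon^5$ on $I$. It follows that $\sup F=\sup_{Y\setminus I}F\le9L\varepsilon$, and $v\le V\le W+9L\varepsilon\le u+13L\varepsilon$. ∎

**Corollary 4.2.** *If $a_k\to a>0$ uniformly, then $u^{a_k}\to u^a$ uniformly.*

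*Proof.* Fix a small $\varepsilon$. The functions $u^{a_k}$ are uniformly Lipschitz, so they satisfy (4.1) for $d_a$ up to an error $o(1)$ on $I$. Apply Lemma 4.1 for $g$ and for $1-g$, and then let $\varepsilon\to0$. ∎

### 4.2 Strongly Density-Dependent Metrics

**Proposition 4.3.** *Let $\rho\in C^2(\overline\Omega)$ and $a_k=e^{-\varphi_k(\rho)}$. Suppose that the $\varphi_k$ are continuous on an open interval containing the range of $\rho$, with all difference quotients at least $M_k\to\infty$. Then $u^{a_k}\to g_U$ locally uniformly on the basin of each labeled cluster $U$.*

*Proof.* By mollification and Corollary 4.2, we may assume that $\varphi_k$ is smooth.

Let $U$ be a component of $\{\rho>t\}$, let $z\in U$ be a label, and let $F\subset U$ be compact. For some $t'>t$, the points of $F$ are joined to $z$ by curves of bounded length in $\{\rho\ge t'\}$. A curve from $z$ to a label of a different value leaves $U$, so it has length at least $c>0$ in $\{\rho\le(t+t')/2\}$. By (4.2),

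$$
\sup_F|u^{a_k}-g_U|\le Ce^{-M_k(t'-t)/2}\to0 .
$$

Now let $x\notin U$ lie in the basin. Around its trajectory choose a thin flow tube in $\Omega\setminus\mathcal O$, with $C^1$ coordinates $(s,y)$, $-r\le s\le s_1$, $|y|\le r$. We arrange that $x=(0,0)$, that $\partial_s=\nabla\rho\cdot\nabla$, and that the face $s=s_1$ lies in $U$. For $\zeta>0$ put

$$
\psi=\zeta(s_1-s)+\big(|y|^2+\min(s,0)^2\big)/r^2 .
$$

Then $\psi\ge0$, $\psi\ge1$ on the other faces, and $\nabla\rho\cdot\nabla\psi\le-\zeta$. Choose a smooth $\tilde\psi$ with $|\tilde\psi-\psi|\le\zeta$ and $\nabla\rho\cdot\nabla\tilde\psi\le-\zeta/2$ on the tube.

The function $u^{a_k}$ absolutely minimizes $\operatorname{ess\,sup}|\nabla u|/a_k$ [14]. By [8], it is therefore a viscosity solution of the Aronsson equation

$$
\Delta_\infty u+\varphi_k'(\rho)|\nabla u|^2\,\nabla\rho\cdot\nabla u=0\quad\text{in }\Omega\setminus\mathcal O .
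$$

For large $k$, the left side evaluated at $\tilde\psi$ is negative throughout the tube. Hence $u^{a_k}-g_U-\tilde\psi$ takes its maximum on the boundary of the tube, where it is at most $\zeta+o(1)$. Thus $u^{a_k}\le g_U+(s_1+3)\zeta+o(1)$ on a neighborhood of $x$ independent of $k$. The lower bound is symmetric, and $\zeta$ is arbitrary. ∎

## 5 Discrete-to-Continuum Convergence

We dilate everything by $N$ and keep the same names for points and functions. The domain becomes $Y=N\overline\Omega$, and an edge costs $e^{\beta|x-y|^q}$. Put

$$
\ell=(\log N)^4,\qquad \Lambda=e^{\beta r_c^q}.
$$

The *depth* $D(x)$ of a vertex is the least cost of a path from $x$ to a vertex at distance at least $\ell$. Let $R_\ell(x)$ be the least $r$ for which such a path exists with all edges of length at most $r$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. Polynomially many such events, with uniform bounds, hold simultaneously w.o.p. In proving such statements we replace the sample by a Poisson process $\mathcal P$ of intensity $\rho$ on $Y$. This is allowed because $\mathcal P$ has exactly $n$ points with probability at least $c/\sqrt n$.

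Until Section 5.4 we assume that $(\log N)^{-2q}\le\beta\le B\log N$ for a constant $B$, and that one of the following holds:

- **(I)** $\beta=o(\log N)$;
- **(II)** $Y$ is a cube of side $N$ and $\rho=1$.

In case (II) all estimates are uniform in $\beta$. Note that $\Lambda$ is at most polynomial in $N$, whereas $e^{\beta\ell^q}\ge e^{(\log N)^2}$. In particular, *a path of polynomial cost has no edge longer than $\ell$.*

### 5.1 Percolation Estimates

We use three classical facts about the unit Poisson process; see [16] and [17, Chapters 9 and 10].

- **(P1)** For $r<r_c$, the probability that an $r$-component of diameter at least $t$ meets a given unit cube decays exponentially in $t$.
- **(P2)** Let $r>r_c$ and $\alpha\in(0,1)$. With probability at least $1-Ce^{-ct}$, the points in a cube of side $t$ have exactly one $r$-component of diameter at least $\alpha t$, and it comes within distance $r$ of every face ([18]; [17, Proposition 10.13]).
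- **(P3)** The function $\vartheta$ is continuous on $(r_c,\infty)$, and $\vartheta(r)\to1$ as $r\to\infty$.

**Lemma 5.1.** *Fix $\nu>0$ and let $K=N^\nu$. W.o.p. there is a set $\mathcal C$ of vertices such that:*

*(a) every point of $Y$ is within distance $\ell/2$ of $\mathcal C$, and $D\le K\Lambda$ on $\mathcal C$;*

*(b) $\Lambda/K\le D(x)\le\exp(\frac34\beta\ell^q)$ for every vertex $x$;*

*(c) every vertex $x$ is joined to $\mathcal C$ inside $B(x,C\ell)$ at cost at most $KD(x)$;*

*(d) $d_n(x,y)\le K\big(D(x)+D(y)+\Lambda|x-y|\big)$ for all vertices $x,y$.*

*Moreover, there is a constant $r_*$ such that, regardless of $\beta$:*

*(e) for each fixed $r\ge r_*$, w.o.p. all vertices with $R_\ell\le r$ lie in one $r$-component.*

*Proof.* **Step 1: Construction of $\mathcal C$.** Since $\Omega$ is convex, there is an $M$-bi-Lipschitz homeomorphism $\Psi:[0,N]^d\to Y$, with $M$ independent of $N$. By thinning, $\Psi^{-1}(\mathcal P)$ contains a homogeneous Poisson process $\mathcal P'$ of fixed intensity. In case (II) we take $\Psi$ to be the identity, $M=1$ and $\mathcal P'=\mathcal P$.

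Put $\nu'=\nu/10$. In case (II) define radii by $r_j^q=r_c^q+j\nu'/B$, $1\le j\le J$. In case (I) use one radius, so that $J=1$. In both cases $r_J$ is a large constant, supercritical for $\mathcal P'$ and fixed in Step 2.

Divide $[0,N]^d$ into congruent cubic *tiles* of diameter between $\ell/(4M)$ and $\ell/(2M)$. A *box* is a cube of $k^d$ tiles. The constant $k$ is chosen so that every subset of $[0,N]^d$ of diameter at most $10M\ell$ lies in a box. Call a set *large* if its diameter is at least $\alpha\ell$, where $\alpha=\alpha(d,m,M)$ is small.

By (P2), w.o.p. each tile and each box has exactly one large $r_j$-component of $\mathcal P'$ for every $j$, and this component comes within $r_j$ of all faces. Also, w.o.p. the image of each box contains at most $C\ell^d$ vertices.

Let $\mathcal C$ be the image under $\Psi$ of the union of the large $r_1$-components of the tiles. Inside a box, all these components belong to its large $r_j$-component, for every $j$. Chaining boxes gives

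$$
d_n(x,y)\le C\ell^dN^{\nu'}\Lambda\,(1+|x-y|),\qquad x,y\in\mathcal C. \tag{5.1}
$$

This proves (a). It also proves the upper bound in (b), since each vertex is joined to $\mathcal C$ by an edge of length at most $\ell/2$.

The lower bound $D\ge\Lambda N^{-\nu'}$ is trivial in case (I), because $D\ge1$. In case (II) put $r_0^q=\max(r_c^q-\nu'/B,0)$. A path of diameter at least $\ell$ with edges at most $r_0$ contains a large subpath avoiding the $m$ labels. By (P1), w.o.p. there is no such subpath. Hence $D\ge e^{\beta r_0^q}\ge\Lambda N^{-\nu'}$.

**Step 2: Long curves pass near the large component.** Fix a box $Q$ and let

$$
V=\{y\in Q:\operatorname{dist}(y,\mathcal P'\cap Q)\ge r_J/2\}.
$$

Cut $Q$ into congruent cells of diameter between $r_J/8$ and $r_J/4$. Then $V$ meets only empty cells. A large connected subset of $V$ yields a self-avoiding chain of at least $c'\ell$ touching empty cells. This has probability at most $C\ell^d(3^de^{-cr_J^d})^{c'\ell}$, with $c$ independent of $r_J$. For large $r_J$, therefore, w.o.p. $V$ has no large connected subset, in any box.

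Let $U$ be the set of points of $Q$ at distance at most $r_J/2$ from the large $r_J$-component. It is closed and connected. We claim that every curve $\Gamma\subset Q$ of diameter at least $\ell/M$ meets $U$.

Otherwise, let $F$ be the component of $Q\setminus U$ containing $\Gamma$. Both $\overline F$ and $Q\setminus F$ are closed and connected. The cube is unicoherent, so their intersection $\overline F\setminus F$ is connected. Its points are at distance exactly $r_J/2$ from the large component. They lie in $V$, since any closer point of $\mathcal P'\cap Q$ would belong to that component. Thus $\overline F\setminus F$ lies in an axis-parallel cube $Q'$ of side $\alpha\ell$. But $Q\setminus Q'$ is connected because $d\ge2$, and it meets both $\Gamma\subset F$ and $U$. This contradiction proves the claim.

**Step 3: Linking a vertex to $\mathcal C$.** Let $\pi$ realize $D(x)$, and let $r$ be the length of its longest edge. Then $e^{\beta r^q}\le D(x)$, and $r\le\ell$ by (b). By convexity the polygon traced by $\pi$ lies in $Y$, and its preimage lies in a box $Q$.

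By Step 2, some vertex of $\pi$ is within $r/2+Mr_J/2$ of the image of the large $r_J$-component of $Q$. So $x$ is joined to $\mathcal C$ in $\Psi(Q)$ by edges of length at most $\max(r,Mr_J)$. The same argument for a path realizing $R_\ell(x)$, with the choices of case (I), proves (e) with $r_*=Mr_J$.

In case (II) with $r<r_J$ we use a better route. Let $r_j$ be the least of our radii with $r_j\ge r$. The path $\pi$ has a large subpath avoiding the labels, which must lie in the large $r_j$-component of $Q$. So $x$ is joined to $\mathcal C$ in $Q$ by edges of length at most $r_j$.

In every case we have used at most $C\ell^d$ edges, each of cost at most $N^{\nu'}\max(\Lambda,D(x))\le N^{2\nu'}D(x)$. This proves (c). Finally, (d) follows from this estimate, (5.1), and $\Lambda\le N^{\nu'}D$. ∎

**Lemma 5.2.** *Suppose that a path of cost $P$, with edges of length at most $\ell$, reaches distance $t\ge4\ell$ from its first vertex $x$. Then it has a vertex $y$ with $|y-x|\le t$ and $D(y)\le4\ell P/t$.*

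*Proof.* Cut the path each time it reaches distance at least $\ell$ from the previous cut. Each complete piece has displacement at most $2\ell$ and costs at least the depth of its first vertex. There are at least $\lfloor t/2\ell\rfloor\ge t/4\ell$ complete pieces. Take the cheapest of the first $\lfloor t/2\ell\rfloor$. ∎

### 5.2 Convergence of Cones

We first treat the unit Poisson process in $\mathbb R^d$. The concentration argument follows Talagrand [22], and the use of isotropy follows Howard and Newman [11]; see also [5]. The additional point is uniformity up to $\beta=B\log s$.

**Proposition 5.3.** *The limit $\mu(\beta)$ exists for every $\beta>0$. Fix $B,\nu>0$. As $s\to\infty$, uniformly for $(\log s)^{-2q}\le\beta\le B\log s$, we have $\mu(\beta)=\Lambda s^{o(1)}$, and w.o.p. in $s$*

$$
|\mathcal T(0,se_1)-\mu(\beta)s|\le\mu(\beta)s^{1/2+\nu}.
$$

*W.o.p. the optimal path stays in $B(0,s^{1+\nu})$ and has no edge longer than $(\log s)^4$.*

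*Proof.* It suffices to prove this for small $\nu$, with a constant multiple of $\nu$ in the exponents. Apply Lemma 5.1, without labels, in the cube of side $N=s^{Br_c^q+3}$ centered at $0$, and with $K=s^\nu$. Put $\Theta=K^5\Lambda$.

In addition to edges, allow *jumps* between arbitrary points $x,y\in\mathbb R^d$ at cost $\Theta(1+|x-y|)$. Let $\tilde d$ be the least cost of a chain of edges and jumps. An edge costs at least $\beta^{1/q}$ times its length. So chains of cost at most $\Lambda s^2$ that start in $B(0,10s)$ stay in the cube. In particular, for points of that ball, $\tilde d$ depends only on the process in the cube, and the law of $\tilde d(x,y)$ depends only on $|x-y|$.

**Step 1: Optimal chains between points of $\mathcal C\cap B(0,10s)$ have no jumps.** Cut such a chain at all vertices of depth at most $K^3\Lambda$. Suppose that a piece from $p$ to $p'$, of cost $P$, contains a jump. Then $P\ge\Theta$.

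The jumps in this piece have total length at most $P/\Theta$. They leave at most $2P/\Theta$ runs of edges. The interior vertices of a run have depth greater than $K^3\Lambda$. By Lemma 5.2, a run of cost $P'$ therefore has displacement at most $6\ell+4\ell P'/(K^3\Lambda)$. Summing gives $|p-p'|\le5\ell P/(K^3\Lambda)$. By Lemma 5.1(d),

$$
d_n(p,p')\le 2K^4\Lambda+5\ell P/K^2<P,
$$

contradicting optimality. Together with Lemma 5.1(a), this shows that w.o.p.

$$
|\mathcal T(0,te_1)-\tilde d(0,te_1)|\le C\Theta\sqrt s\qquad\text{for }s\le t\le3s. \tag{5.2}
$$

**Step 2: Concentration.** Fix $t\in[s,3s]$ and put $Z=\tilde d(0,te_1)$, so that $Z\le4\Theta s$. Let $G$ be the event of Lemma 5.1. Cut the runs of an optimal chain as in Lemma 5.2. There are $O(s)$ runs, and on $G$ every complete piece costs at least $\Lambda/K$. Hence on $G$ the vertices of the chain occupy at most $K^7s$ unit cells.

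Suppose that the configuration in one of these cells is changed. Replace the part of the chain between its first and last visit to the cell by a jump, and turn the two adjacent steps into jumps. This adds at most $C\ell\Theta$, and the operation can be repeated for every changed cell.

Thus a configuration in $G\cap\{Z\le b\}$ has convex distance at least $\lambda/(C\ell\Theta\sqrt{K^7s})$ from $\{Z\ge b+\lambda\}$. Talagrand's inequality [22] states that $\mathbb P(A)\,\mathbb P(d_{\rm conv}(\cdot,A)\ge v)\le e^{-v^2/4}$ on a product space. It gives

$$
\mathbb P(G,\ Z\le b)\ \mathbb P(Z\ge b+\lambda)\le\exp\Big(-\frac{\lambda^2}{C\ell^2K^{17}\Lambda^2s}\Big).
$$

Taking $\lambda=K^{10}\Lambda\sqrt s$ shows that w.o.p. $Z$ is within $\lambda$ of its median. Let $f(t)$ be the least median of $\mathcal T(0,te_1)$. By (5.2), w.o.p. both $Z$ and $\mathcal T(0,te_1)$ are within $K^{11}\Lambda\sqrt s$ of $f(t)$.

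**Step 3: Approximate additivity.** Let $s\le t\le2s$ and $y=(s+t)e_1$. We have $\tilde d(0,y)\le\tilde d(0,se_1)+\tilde d(se_1,y)$. Conversely, the polygon of an optimal chain meets $\partial B(0,s)$ at a point $p$, and afterwards $\partial B(y,t)$ at a point $p'$. Turning the steps through $p$ and $p'$ into jumps gives

$$
\tilde d(0,p)+\tilde d(p',y)\le\tilde d(0,y)+C\ell\Theta .
$$

Apply Step 2 at all points of unit nets of the two spheres. We obtain

$$
|f(s+t)-f(s)-f(t)|\le\Lambda s^{1/2+12\nu}. \tag{5.3}
$$

For the same $\beta$, this holds at all larger scales as well. Hence $\bar f(s)=\lim_k2^{-k}f(2^ks)$ exists, and $|f(s)-\bar f(s)|\le C\Lambda s^{1/2+12\nu}$. By (5.3), $\bar f$ is midpoint affine on every interval $[s,2s]$. It is nonnegative and satisfies $\bar f(2s)=2\bar f(s)$, so it is linear. Its slope is $\mu(\beta)$.

Finally, w.o.p. $\mathcal T(0,se_1)\le3K\Lambda s$ by Lemma 5.1(a) and (d). This excludes edges longer than $(\log s)^4$. By Lemmas 5.1(b) and 5.2, a path with such short edges that reaches distance $t\ge4\ell$ costs at least $\Lambda t/(4\ell K)$. These two bounds give $\mu(\beta)=\Lambda s^{o(1)}$ and the confinement of the optimal path. ∎

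**Lemma 5.4.** *The function $\mu$ is continuous, and $\beta^{-1/q}\mu(\beta)$ has a limit in $[1,\infty)$ as $\beta\to0$. There is $c_0>0$ such that, for $\beta<\beta'$,*

$$
e^{c_0(\beta'-\beta)}\le\frac{\mu(\beta')}{\mu(\beta)}\le(1+s^{-1/3})\exp\big((\beta'-\beta)(\log s)^{4q}\big). \tag{5.4}
$$

*The upper bound holds whenever $s$ is large and $\beta,\beta'$ lie in the range of Proposition 5.3.*

*Proof.* For the upper bound, evaluate the optimal path for $\beta$ at $\beta'$. Choosing $s=1/(\beta'-\beta)$, and using that $\mu$ is nondecreasing, gives continuity.

Adding points lowers $\mathcal T$, so by scaling $\beta^{-1/q}\mu(\beta)$ is nondecreasing. It is at least $1$ because $e^{t^q}\ge t$. This gives the limit at $0$.

For the lower bound choose $c_0$ with $\int_{\mathbb R^d}e^{-|x|^q/c_0}dx\le1/4$. Consider self-avoiding paths from $B(0,\sqrt s)$ with $k$ edges, whose lengths satisfy $\sum_it_i^q\le c_0k$. By the Mecke formula, their expected number is at most $Cs^{d/2}(e/4)^k$. W.o.p. the optimal path for $\beta'$ has $k\ge\sqrt s$ edges, and hence $\sum_it_i^q>c_0k$. Chebyshev's sum inequality and Jensen's inequality give

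$$
\sum_ie^{\beta't_i^q}\ge\Big(\frac1k\sum_ie^{(\beta'-\beta)t_i^q}\Big)\sum_ie^{\beta t_i^q}\ge e^{c_0(\beta'-\beta)}\sum_ie^{\beta t_i^q}.
$$

Divide by $s$ and let $s\to\infty$. ∎

We return to the sample in $Y$, where $\beta\ge(\log n)^{-q}$ by Assumption 2. Write $a=a_n$. In both cases (I) and (II), Proposition 5.3 gives $a=\Lambda N^{o(1)}$ uniformly on $Y$.

**Proposition 5.5.** *For every $\nu>0$, w.o.p. all vertices $x,y$ satisfy*

$$
-\Lambda N^{2/3+\nu}\le d_n(x,y)-d_a(x,y)\le\Lambda N^{2/3+\nu}+N^\nu\big(D(x)+D(y)\big).
$$

*Proof.* Again we allow constant multiples of $\nu$. Put $s=N^{2/3}$. On the part of $Y$ in a ball of radius $N^{2/3+C\nu}$, the process $\mathcal P$ can be coupled between two homogeneous processes whose intensities differ by $O(N^{-1/3+C\nu})$. By (5.4), their time constants, and all values of $a$ in the ball, agree up to a factor $1+O(N^{-1/3+C\nu})$.

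*Lower bound.* We may assume that a graph geodesic from $x$ to $y$ has no edge longer than $\ell$. Cut it as follows. From the current vertex $p$, choose a nearest point $b\in\mathbb Z^d$, and stop at the first vertex $p'$ outside $B(b,s)$. This vertex is within $\ell+1$ of a point $b'$ of a fixed unit net of $\partial B(b,s)$.

Apply Proposition 5.3 to the dominating homogeneous process, for all pairs $(b,b')$. W.o.p. each complete piece avoiding the labels costs at least $(1-N^{-1/3+C\nu})\,d_a(p,p')$. There are at most $2m+1$ other pieces, and for each of them $d_a(p,p')\le\Lambda N^{2/3+\nu}$. Sum over the pieces and use $d_a\le\Lambda N^{1+\nu}$.

*Upper bound.* Take a $d_a$-geodesic between two points of a fixed unit net of $Y$. Contract it toward the label $z_1$ with ratio $1-N^{-1/3+2\nu}$. It now has distance at least $N^{2/3+\nu}$ from $\partial Y$, and its $d_a$-length has grown by at most $\Lambda N^{2/3+C\nu}$. Let $b_0,b_1,\dots,b_k$ be its starting point and its successive exit points from balls of radius $s$. These points are deterministic, and $k\le N^{1+C\nu}/s$.

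Apply Proposition 5.3 to the dominated homogeneous processes. W.o.p., for all pairs of net points and all $i$, there is a path in $\mathcal P$ from $B(b_i,C\sqrt s)$ to $B(b_{i+1},C\sqrt s)$ of cost at most $(1+N^{-1/3+C\nu})\,a(b_i)s$.

By Lemma 5.2, within distance $\sqrt s$ of each end this path has a vertex of depth at most $N^{C\nu}\Lambda\sqrt s$. Lemma 5.1(d) joins consecutive paths at these vertices, at a total cost of at most $kN^{C\nu}\Lambda\sqrt s\le\Lambda N^{2/3+C\nu}$. Choose the net points nearest to $x$ and $y$, and attach $x$ and $y$ by Lemma 5.1(d). If $k=0$, apply Lemma 5.1(d) directly to $x$ and $y$. ∎

### 5.3 Convergence of Infinity Harmonic Functions

Let $\mathsf d_n,\mathsf d,\mathsf D$ denote $d_n,d_a,D$ divided by $\Lambda N$. Fix $\kappa\in(0,1/3]$ and put

$$
\xi=N^{-\kappa},\qquad \mathcal S=\{x\in\Omega_n:\mathsf D(x)\le\xi\}.
$$

Call a label $z$ *attached* if $z\in\mathcal S$, and *detached* if $\mathsf D(z)\ge1/\xi$. In this subsection we assume that every label is one or the other.

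We work on the events of Lemma 5.1 and Proposition 5.5, with $\nu$ sufficiently small in terms of $\kappa$, and with $N$ large. Then $\mathcal C\subset\mathcal S$. We write $O^*(t)$ for a quantity bounded by $N^{C\nu}t$.

**Lemma 5.6 (Removing deep vertices).** *Let $x$ be a vertex at distance at least $N^{2/3}$ from all detached labels. There are $x_\pm\in\mathcal S\cap B(x,N^{2/3})$ such that*

$$
u_n(x_-)-\xi\le u_n(x)\le u_n(x_+)+\xi .
$$

*Proof.* Put $t=N^{3/5}$ and $\tau=N^{-2/5}$. Let $y\notin\mathcal S$ be a vertex at distance more than $2t$ from the detached labels. We claim that there is a vertex $y'$ with

$$
|y'-y|\le2t,\qquad u_n(y')\ge u_n(y)-\tau,\qquad\text{and either }y'\in\mathcal S\text{ or }D(y')\le D(y)/2 .
$$

Follow the path from $y$ to $\mathcal C$ given by Lemma 5.1(c) and Remark 3.2, and put $\sigma=\tau/(KD(y))$. If $u_n$ never falls along an edge with slope at least $\sigma$, take $y'$ to be the endpoint.

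Otherwise, let $p$ be the upper vertex of the first such edge. Then $u_n(p)\ge u_n(y)-\tau$. By Lemma 3.1(a), an ascending path of cost at most $KD(y)/\tau$ leads from $p$ to a label. By Lemma 5.1(b) this cost is less than $e^{\beta\ell^q}$, so all its edges have length at most $\ell$.

If the path stays in $B(p,t)$, then its final label is attached, and we take it as $y'$. If not, Lemma 5.2 gives a vertex $y'$ on it with

$$
D(y')\le\frac{4\ell K}{\tau t}D(y)\le\frac12D(y).
$$

This proves the claim.

Iterate the claim, starting at $x$. Since $1\le D\le e^{\beta\ell^q}$, we reach $\mathcal S$ within $O(\beta\ell^q)$ steps, which is polylogarithmic in $N$. The total displacement is $o(N^{2/3})$, so the claim applies at every step. The total loss in $u_n$ is at most $\xi$. This gives $x_+$, and the same argument for $1-u_n$ gives $x_-$. ∎

**Proposition 5.7.** *Suppose that the set $\mathcal O'$ of attached labels is nonempty, and let $u$ be the AMLE of $g|_{\mathcal O'}$ for $d_a$. Then $|u_n-u|\le\xi^{1/6}$ at all vertices at distance at least $N^{2/3}$ from the detached labels.*

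*Proof.* In this proof costs are divided by $\Lambda N$, and $T^\varepsilon$ refers to $\mathsf d$. Recall that $\mathsf d(x,y)=N^{-1+o(1)}|x-y|$.

**Step 1: A continuum extension.** By Proposition 5.5, we have $\mathsf d_n\ge\mathsf d-O^*(\xi)$ at all vertices, and $|\mathsf d_n-\mathsf d|=O^*(\xi)$ on $\mathcal S$. By Lemma 3.1(b), there is $L=O^*(1)$, $L\ge1$, which bounds the Lipschitz constant of $u_n$ for $\mathsf d_n$, that of $u$ for $\mathsf d$, and the $\mathsf d$-diameter of $Y$. Define

$$
v=\min\Big\{1,\ \min_{x\in\mathcal S}\big(u_n(x)+L\,\mathsf d(x,\cdot)\big)\Big\}.
$$

Then $v$ is $L$-Lipschitz, and $u_n-O^*(\xi)\le v\le u_n$ on $\mathcal S$. In particular $v\le u$ on $\mathcal O'$.

**Step 2: Consistency.** Put $\varepsilon=\xi^{2/11}$ and let $\mathsf d(x_0,\mathcal O')>3\varepsilon$. We show that

$$
2T^\varepsilon v(x_0)\le v(x_0)+T^{2\varepsilon}v(x_0)+O^*(\xi). \tag{5.5}
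$$

Choose $x\in\mathcal C$ within Euclidean distance $\ell$ of $x_0$, and $y\in\mathcal C$ within Euclidean distance $\ell$ of a point realizing $T^\varepsilon v(x_0)$. Then

$$
\Delta:=u_n(y)-u_n(x)=T^\varepsilon v(x_0)-v(x_0)+O^*(\xi),\qquad \mathsf d_n(x,y)\le\varepsilon+O^*(\xi).
$$

If $\Delta\le\xi$, then (5.5) follows from $T^{2\varepsilon}v\ge T^\varepsilon v$. Otherwise, $\sigma:=\Delta/\mathsf d_n(x,y)$ lies in $[\xi/(2\varepsilon),L]$.

Follow a graph geodesic from $x$ to $y$ up to the first vertex $p_0\ne x$ with $u_n(p_0)-u_n(x)\ge\sigma\,\mathsf d_n(x,p_0)$. The edge entering $p_0$ is $\sigma$-steep. Continue from $p_0$ to a label by Lemma 3.1(a), and call the whole path $\pi$. At every vertex $p$ from $p_0$ onward,

$$
u_n(p)-u_n(x)\ge\sigma\cdot(\text{cost of }\pi\text{ up to }p). \tag{5.6}
$$

So $\pi$ costs at most $2\varepsilon/\xi$, and its edges have length at most $\ell$.

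A detached label $z$ satisfies $\mathsf d_n(x,z)\ge\mathsf D(z)-O^*(1)>2\varepsilon/\xi$, because $\mathcal C$ has $\mathsf d_n$-diameter $O^*(1)$. Hence $\pi$ ends in $\mathcal O'$.

Let $p$ be the first vertex of $\pi$ with $\mathsf d(x_0,p)\ge2\varepsilon$. The cost up to $p$ is at least $2\varepsilon-O^*(\xi)$, so $p$ comes after $p_0$. The rest of $\pi$ reaches Euclidean distance $N\xi$ from $p$. By Lemma 5.2, it has a vertex $p'$ with

$$
|p'-p|\le N\xi,\qquad \mathsf D(p')\le\frac{8\ell\varepsilon}{N\xi^2}\le\xi,
$$

where we used $N\xi^3\ge1$. Thus $p'\in\mathcal S$ and $\mathsf d(x_0,p')\le2\varepsilon+O^*(\xi)$. By (5.6),

$$
T^{2\varepsilon}v(x_0)-v(x_0)\ge u_n(p')-u_n(x)-O^*(\xi)\ge2\sigma\varepsilon-O^*(\xi)\ge2\Delta-O^*(\xi).
$$

This proves (5.5).

**Step 3: Conclusion.** Since $O^*(\xi)\le\varepsilon^5$, Lemma 4.1 gives $v\le u+13L\varepsilon$. Hence $u_n\le u+O^*(\varepsilon)$ on $\mathcal S$. Lemma 5.6 and the Lipschitz bound for $u$ extend this to all vertices in the statement. We have $O^*(\varepsilon)\le\xi^{1/6}$ for small $\nu$. Replacing $g$ by $1-g$ gives the other inequality. ∎

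### 5.4 Proofs of the Main Results

It remains to determine the depths of the labels. Let $R$ be the infimum of the radii $r$ for which the origin, added to the unit Poisson process, has an infinite $r$-component. In that process $R_\ell(0)\uparrow R$ as $\ell\to\infty$. By (P3), $R$ is finite, has no atom above $r_c$, and satisfies $\mathbb P(R\le r)=\vartheta(r)$ for $r>r_c$.

Consider the balls of radius $2\ell$ around the dilates of finitely many distinct points of $\Omega$. They contain polylogarithmically many sample points on average, and $\rho$ varies by $O(\ell/N)$ on each. So the sample in these balls is within total variation distance $o(1)$ of independent homogeneous Poisson processes. In particular,

$$
\big(R_\ell(z_i)\big)_{i\le m}\to\big(\rho(z_i)^{-1/d}R_i\big)_{i\le m}\quad\text{in law}, \tag{5.7}
$$

where the $R_i$ are independent copies of $R$. Counting the vertices in the balls also gives, w.o.p.,

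$$
e^{\beta R_\ell(z_i)^q}\le D(z_i)\le C\ell^d e^{\beta R_\ell(z_i)^q}. \tag{5.8}
$$

*Proof of Theorem 2.1.* The hypothesis says that $\beta=o(\log N)$, which is case (I). By (5.7) and (5.8), with probability tending to one all labels are attached for $\kappa=1/3$. Proposition 5.7 then gives $|u_n-u^{a_n}|\le N^{-1/18}$ at every vertex. ∎

*Proof of Theorem 2.2.* Here $\beta\ge b\log N$ for some $b>0$. Choose $r\ge r_*$ with $\vartheta(r\min\rho^{1/d})\ge1-\epsilon/2$, and define $\bar r$ by $\bar r^{\,q}=r^q+(d+1)/b$. Let $E$ be the event that $R_\ell(z)\le r$ and that no sample point is within distance $\bar r$ of any other label.

By the Poisson approximation, $\mathbb P(E)\to p>0$. Apply the same approximation also around $X_1$, and use dominated convergence. This gives

$$
\limsup_{n\to\infty}\mathbb P\big(E,\ R_\ell(X_1)>r\big)\le p\epsilon/2 .
$$

By Markov's inequality, with probability at least $p/2-o(1)$, the event $E$ holds and at least $(1-\epsilon)n$ sample points satisfy $R_\ell\le r$. By Lemma 5.1(e), each such point $x$ has $d_n(x,z)\le2ne^{\beta r^q}$. Every label $z'\ne z$ has

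$$
d_n(z,z')\ge e^{\beta\bar r^{\,q}}\ge nNe^{\beta r^q}.
$$

Now (3.1) gives $|u_n(x)-g(z)|\le2/N$.

For the last assertion we may assume $0\le v_n\le1$. Then $\frac1n\sum_iv_n(X_i)$ concentrates around its mean. In contrast, for each $z\in\mathcal O$ the average $\frac1n\sum_iu_n(X_i)$ is close to $g(z)$ with probability bounded away from zero. Since $g$ is not constant, the two averages cannot be asymptotically equal. ∎

*Proof of Theorem 2.3.* We are in case (II), with $\beta/\log N\to d\gamma^{-q}$. By (5.7) and (5.8), the exponents $\log\mathsf D(z_i)/\log N$ converge jointly in law to the i.i.d. variables

$$
E_i=d\gamma^{-q}(R_i^q-r_c^q)-1 .
$$

These have no atoms in $(-1,\infty)$, and $\mathbb P(E_i<0)=\vartheta\big((r_c^q+\gamma^q/d)^{1/q}\big)$. Let $\mathcal O_n'$ consist of the labels with $\mathsf D\le1$ or, if there is none, of one label of least depth. Its law has the stated limit.

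For small $\kappa$ and large $n$, with probability arbitrarily close to one, no exponent lies in $[-\kappa,\kappa]$ and any two positive exponents differ by more than $\kappa$. If some label is then attached, Proposition 5.7 gives the result.

Otherwise $\mathcal O'_n=\{z\}$ and $u_{\mathcal O_n'}\equiv g(z)$. For $x\in\mathcal S$, Lemma 5.1(d) gives $d_n(x,z)\le N^{C\nu}D(z)$. For every other label, $d_n(z,z')\ge D(z')\ge N^\kappa D(z)$. By (3.1), $|u_n-g(z)|=O^*(\xi)$ on $\mathcal S$. Lemma 5.6 extends this to all vertices at distance at least $N^{2/3}$ from $\mathcal O$. ∎

*Proof of Corollary 2.4.* By Theorem 2.1, it suffices to find the limit of $u^{a_n}$. In case 1, $\beta_n\to0$, and Lemma 5.4 shows that $\beta_n^{-1/q}a_n$ tends uniformly to a positive constant. In case 2, $a_n\to a$ uniformly by continuity of $\mu$. Corollary 4.2 applies to both. In case 3, $\beta_n\to\infty$ and $a_n=e^{-\varphi_n(\rho)}$ with

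$$
\varphi_n(t)=-\log\big(t^{1/d}\mu(\beta_nt^{-q/d})\big).
$$

By the lower bound in (5.4), the difference quotients of $\varphi_n$ on $(\frac12\min\rho,2\max\rho)$ are at least $c\beta_n-C$. Proposition 4.3 completes the proof. ∎
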